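\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\title{Exact Bahadur efficiency of EDF based tests for location-scale families when parameters are estimated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kolmogorov--Smirnov, Cram\'er--von Mises, Anderson--Darling and two Watson tests are studied for a location-scale null hypothesis whose parameters are estimated by maximum likelihood. Their exact Bahadur slopes are found for Student null densities and for a wide class of smooth log-concave ones. Suppose the scale score has a finite exponential moment, as in the normal, logistic and Cauchy families. Then the approximate slopes are locally exact. They also give the required sample size when the level and the distance to the hypothesis tend to zero at arbitrary relative rates. Without that moment, the local exact slope contains the constant of the problem with known scale instead. For the Weibull family the exact local efficiency of each of the five tests is strictly smaller than the approximate one, and none of them has a locally optimal alternative.
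\end{abstract}
{keywords: asymptotic efficiency, large deviations, goodness-of-fit, composite hypothesis, Weibull distribution}

\section{Introduction}

The classical goodness-of-fit tests reject a hypothesized distribution when the empirical distribution function (EDF) lies far from it. The uniform distance leads to the Kolmogorov--Smirnov test, and weighted $L^2$ distances lead to the Cram\'er--von Mises and Anderson--Darling \cite{AD} tests. Centring the difference gives the two tests of Watson \cite{W61,W76}. For a simple hypothesis, an account of their large deviations and exact Bahadur efficiencies is given in \cite{Nikitin}.

In applications the hypothesis is usually a location-scale family, and the two parameters are replaced by their maximum likelihood estimators. The null laws of the statistics then depend on the family. The limit theory is due to Durbin \cite{Durbin}; the extreme value case, which is used for testing the Weibull hypothesis, was treated by Stephens \cite{Stephens}.

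Much less is known about large deviations in this setting. Nikitin and Tchirina \cite{NT} found them for the Kolmogorov--Smirnov test of exponentiality. For normality tests, Arcones \cite{Arcones} obtained upper and lower bounds in the form of variational problems on the dual of an Orlicz space. For this reason, Milo\v sevi\'c, Nikitin and Obradovi\'c \cite[Theorem 3.2]{MNO} compared the five normality tests through their approximate slopes at close alternatives. The same method was applied to the logistic family in \cite{MMO}. Such comparisons rest on the expectation that approximate and exact slopes agree locally.

In this paper we extend the theorem of \cite{MNO} in three ways. The normal family is replaced by a general class of location-scale families. Approximate slopes at close alternatives are replaced by exact slopes at fixed alternatives. Finally, when the scale score has an exponential moment, we show that the local slope determines the required sample size in every regime in which the level and the alternative parameter both tend to zero. This covers the intermediate range of Kallenberg \cite{Kallenberg}. The general formula also shows that the expectation mentioned above can be false: it fails for all five tests of the Weibull hypothesis.

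The main tool is a large deviation principle for the EDF of the residuals. Its rate function has the same shape as those found for coordinates on spheres by Ben Arous, Dembo and Guionnet \cite[Theorem 6.6]{BDG} and by Kim and Ramanan \cite{KR}, and we borrow the use of the Donsker--Varadhan formula from \cite{KR}. Their proofs rely on an explicit normalization, whereas our estimators are in general implicit. We bound the likelihood by its maximum on small cells of the parameter space, in the spirit of Bahadur's treatment of the likelihood ratio test \cite{B67}. For moderate deviations we use a linearization, as in the delta method of \cite{GZ}.

Section 2 introduces the statistics and gives their large and moderate deviations. Section 3 contains the main result, Theorem \ref{main}, and its consequences for efficiencies.

\section{Test statistics}

Let $F$ be a distribution function with density $f=e^{-V}$. The hypothesis $H_0$ states that the sample comes from $F(\frac{x-\mu}{\sigma})$ for some $\tau=(\mu,\sigma)\in\R\times(0,\infty)$. Put
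\begin{gather*}
W=V-V(0)+1,\qquad \psi=V',\qquad \chi(x)=xV'(x),\qquad S=(\psi,\chi-1),\\
\gamma=\liminf_{|x|\to\infty}\frac{W(x)}{\chi(x)}.
\end{gather*}
Thus $S$ is the vector of location and scale scores. The letters $C$ and $c$ denote positive constants that may change from line to line. Throughout we assume one of the following:
\begin{itemize}
\item[(L)] $V\in C^2(\R)$ is strictly convex, is minimal at $0$, and $|V'(2x)|\le CW(x)^C$;
\item[(S)] $f$ is a Student density with $\nu\ge1$ degrees of freedom.
\end{itemize}
In case (L) we have $0\le\gamma\le1$, with $\gamma=1/2$ for the normal law, $\gamma=1$ for the logistic law, and $\gamma=0$ for the extreme value law $V(x)=e^x-x$. In case (S), which includes the Cauchy law, $\gamma=\infty$.

We identify a distribution with its distribution function, and write $P[g]=\int g\,dP$, $g_\tau(x)=g(\frac{x-\mu}{\sigma})$ and $\tau_0=(0,1)$. The norm $\|\cdot\|$ and orthogonality refer to $L^2(F)$, and $K(Q|F)$ is the Kullback--Leibler divergence. We use three elementary facts.
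\begin{itemize}
\item[(F1)] $F[S]=0$, $\chi\ge0$, and $\chi\ge3/2$ outside some interval $[-R,R]$. Also $F[e^{tW}]<\infty$ for $t<1/2$.
\item[(F2)] For $\tau$ in a compact set, $W_\tau+|\psi_\tau|+\chi_\tau\le CW^r$ for some $r$, and $r=1$ if $\gamma>0$. In case (L) this follows by iterating $W(2x)\le1+\chi(2x)\le CW(x)^C$. If $\gamma>0$, then $xW'\le CW$, so $W(2x)\le CW(x)$ and the growth condition in (L) is automatic.
\item[(F3)] $-\log(F(1-F))\le CW$. Indeed, $f'$ is bounded, so $\min(F,1-F)\ge cf^2$.
\end{itemize}

Call $P$ \emph{admissible} if $P[W_\tau]<\infty$ for all $\tau$, and $P$ is either continuous or the EDF of $n\ge3$ distinct points. For such $P$ let
\[
\ell_P(\tau)=\log\sigma+P[V_\tau],\qquad\text{so that}\qquad \nabla\ell_P(\tau)=-\sigma^{-1}P[S_\tau].
\]
It is well known that $\ell_P$ has exactly one critical point $\tau(P)$, which is its global minimizer. In case (L), $\ell_P$ is strictly convex and coercive in $(\mu/\sigma,1/\sigma)$. In case (S), put $z=\mu+i\sqrt\nu\sigma$. Up to a constant,
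\[
\ell_P=\frac{\nu+1}2\int\log\frac{|z-x|^2}{\operatorname{Im}z}\,dP(x)+\frac{\nu-1}2\log\frac1{\operatorname{Im}z}.
\]
This is a positive mixture of Busemann functions of the hyperbolic plane in which every boundary point has less than half of the total weight. It is therefore strictly geodesically convex and coercive (cf.\ \cite{AMR}).

Let $P^*$ be the law of $(X-\mu)/\sigma$ when $X\sim P$ and $(\mu,\sigma)=\tau(P)$. Then $P^*[S]=0$. If $F_n$ is the EDF of $X_1,\dots,X_n$, then $\hat\tau=(\hat\mu,\hat\sigma)=\tau(F_n)$ is the maximum likelihood estimator, and $Q_n=F_n^*$ is the EDF of the residuals.

The statistics have the form $T_n=\rho_T(Q_n-F)$, where $\rho_T$ is one of the following seminorms (the integral statistics are replaced by their square roots):
\begin{itemize}
\item Kolmogorov--Smirnov: $\rho_D(H)=\sup|H|$;
\item Cram\'er--von Mises: $\rho_\omega(H)=\|H\|$;
\item Anderson--Darling: $\rho_A(H)=\|H/\sqrt{F(1-F)}\|$;
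\item Watson--Darling: $\rho_G(H)=\sup|H-F[H]|$;
\item Watson: $\rho_U(H)=\|H-F[H]\|$.
\end{itemize}
They are location and scale invariant, so under $H_0$ we take $X_i\sim F$ and write $\PP$ and $\EE$ for this law.

Let $e_x(y)=\mathrm{I}\{y\le x\}-F(x)$, and define the classes
\begin{gather*}
\cE_D=\{\pm e_x:x\in\R\},\qquad \cE_G=\Big\{\pm\Big(e_x-\int e_z\,dF(z)\Big):x\in\R\Big\},\\
\cE_\omega=\Big\{\int e_xk(x)\,dF(x):\|k\|\le1\Big\}.
\end{gather*}
The class $\cE_U$ is obtained from $\cE_\omega$ by requiring $F[k]=0$, and $\cE_A$ by replacing $k$ with $k/\sqrt{F(1-F)}$ under the integral. All these functions have $F$-mean zero.

We say that a class has \emph{growth $r$} if, uniformly over the class, $|g(0)|$ plus the total variation of $g$ between $0$ and $x$ is at most $CW(x)^r$. By the Cauchy--Schwarz inequality and (F3), each $\cE_T$ has growth $1/2$. Write $\cI h(x)=\int_{-\infty}^xh\,dF$. By Fubini's theorem,
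\begin{equation}\label{dual}
\rho_T(Q-F)=\sup_{g\in\cE_T}Q[g],\qquad \rho_T(\cI h)=\sup_{g\in\cE_T}F[gh]
\end{equation}
whenever $Q[W]<\infty$, and whenever $h\in L^2(F)$ and $F[h]=0$.

Let $\Pi$ be the orthogonal projection onto the span of $\psi$ and $\chi-1$, and $\Pi^\circ$ the projection onto the span of $\psi$. Put $g^\star=g-\Pi g$ and
\begin{equation}\label{kappa}
\begin{aligned}
\kappa_T&=\sup_{g\in\cE_T}\|g-\Pi g\|^2=\sup\{\rho_T^2(\cI h):\|h\|=1,\ h\perp1,\psi,\chi\},\\
\kappa_T^\circ&=\sup_{g\in\cE_T}\|g-\Pi^\circ g\|^2=\sup\{\rho_T^2(\cI h):\|h\|=1,\ h\perp1,\psi\}.
\end{aligned}
\end{equation}
The suprema over $h$ may be restricted to bounded functions, since these are dense in both subspaces.

The function $F[e_x^\star e_y^\star]$ is the covariance of Durbin's limit process. Hence $\kappa_T$ is the constant that appears in the approximate slope: the maximal variance for $D$ and $G$, and the largest eigenvalue for $\omega$, $A$ and $U$. For normal $F$, the numbers $\kappa_\omega,\kappa_A,\kappa_U$ are the eigenvalues $\lambda_1,\nu_1,\zeta_1$ of \cite{MNO}. The constant $\kappa_T^\circ\ge\kappa_T$ plays the same role when the scale is known and only the location is estimated. We set
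\[
\bar\kappa_T=\kappa_T\quad\text{if }\gamma>0,\qquad\qquad\bar\kappa_T=\kappa_T^\circ\quad\text{if }\gamma=0.
\]

\subsection{Large deviations}

With the convention $\infty\cdot0=0$, define
\[
J(Q)=\begin{cases}K(Q|F)+\gamma\,(1-Q[\chi]),&\text{if }Q[\chi]\le1\text{ and }Q[\psi]=0,\\ \infty,&\text{otherwise.}\end{cases}
\]
Note that $Q[\chi]<\infty$ makes $\psi$ integrable, since $|\psi|=\chi/|x|$.

\begin{lemma}\label{cont}
(a) If $Q^k\to Q$ weakly, $Q$ is continuous and $\sup_kQ^k[W]<\infty$, then $\rho_T(Q^k-Q)\to0$.

(b) For a sample from a continuous admissible $P$, almost surely $Q_n\to P^*$ weakly and $T_n\to b_T(P):=\rho_T(P^*-F)$.
\end{lemma}
\begin{proof}
(a) By P\'olya's theorem the convergence is uniform, so only the tails of the Anderson--Darling integral need attention. For $x_0>0$ and any distribution $\tilde Q$, Fubini's theorem and (F3) give
\[
\int_{x_0}^\infty\frac{(1-\tilde Q)^2}{F(1-F)}\,dF\le\frac{1-\tilde Q(x_0)}{F(0)}\,\tilde Q[-\log(1-F)]\le\frac{C\tilde Q[W]^2}{W(x_0)}.
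\]
Apply this to $Q^k$ and $Q$, and treat the left tail in the same way.

(b) By the uniform law of large numbers, $\ell_{F_n}\to\ell_P$ uniformly on compact sets almost surely. So every neighbourhood of $\tau(P)$ eventually contains a local minimizer of $\ell_{F_n}$, which must be $\hat\tau$. Hence $Q_n\to P^*$. Also $Q_n[W]=\ell_{F_n}(\hat\tau)-\log\hat\sigma+1-V(0)$ stays bounded, and (a) applies.
\end{proof}

The next lemma corrects small errors in the likelihood equations.

\begin{lemma}\label{correct}
Let $Q'[S]=s+e$ with $s,e\in\R^2$. There are a compactly supported distribution $\Lambda$ and a number $0\le\varepsilon\le C|e|$ such that $Q''=(1-\varepsilon)Q'+\varepsilon\Lambda$ is a distribution with $Q''[S]=(1-\varepsilon)s$ and $K(Q''|F)\le K(Q'|F)+C\varepsilon$.
\end{lemma}
\begin{proof}
The values $\Lambda[S]$, for $\Lambda$ with a bounded compactly supported density, form a convex set. If $0$ were not an interior point, we would have $\langle a,S\rangle\ge0$ on $\R$ for some $a\ne0$. Since $F[S]=0$, this gives $\langle a,S\rangle\equiv0$, which is impossible because $S(0)=(0,-1)$ and $\psi\not\equiv0$.

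Therefore the mixtures of three fixed such densities produce every value in some disc $|v|\le r_0$, and have $K(\Lambda|F)\le C$. For $e\ne0$ take $\Lambda[S]=-r_0e/|e|$ and $\varepsilon=|e|/(r_0+|e|)$, and use the convexity of $K(\cdot|F)$.
\end{proof}

\begin{theorem}\label{ldp}
Under $H_0$, the sequence $Q_n$ satisfies the large deviation principle in the weak topology, with speed $n$ and good rate function $J$.
\end{theorem}
\begin{proof}
\emph{Exponential tightness.} We claim that for every $M$ there are a compact set $\mathcal C\subset\R\times(0,\infty)$ and a number $M'$ such that, for large $n$,
\begin{equation}\label{tight}
E_n=\{\hat\tau\in\mathcal C,\ Q_n[W]\le M'\}\quad\text{satisfies}\quad\PP(E_n^c)\le e^{-Mn}.
\end{equation}
Since $Q_n[\chi]=1$, (F1) shows that at least $k=\lceil n/3\rceil$ observations lie within $R\hat\sigma$ of $\hat\mu$. Thus
\[
\PP(\hat\sigma\le\varepsilon)\le n2^n(2R\varepsilon f(0))^{k-1},\qquad \PP(|\hat\mu|>u+R\hat\sigma)\le2^n\PP(|X_1|>u)^k.
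\]
Moreover, $\ell_{F_n}(\hat\tau)\le\ell_{F_n}(\tau_0)$ means that $\log\hat\sigma+Q_n[W]\le F_n[W]$. The right side is exponentially tight by (F1) and Chernoff's bound. These estimates prove \eqref{tight}. The set $\{Q:Q[W]\le M'\}$ is weakly compact.

\emph{Upper bound.} Fix a bounded continuous $g$ and numbers $s\in\R$ and $t<\gamma$. Put
\[
u=s\psi+t(\chi-1),\qquad q=e^{g+u}f.
\]
In case (S), $q\le Cf$. In case (L), $u\le t'\chi+C$ for any $t'\in(t,\gamma)$, so $u\le(1-\varepsilon)W+C$ and $q\le Cf^\varepsilon$ for some $\varepsilon>0$. Let $B_\delta=\{\tau:|\mu|\le\delta,\ |\log\sigma|\le\delta\}$ and $q^\delta=\sup_{\tau\in B_\delta}\sigma^{-1}q_\tau$. By dominated convergence, $\int q^\delta dx\to\int q\,dx$ as $\delta\to0$.

Cover $\mathcal C$ by $L$ cells $\{(\mu_j+\sigma_j\mu,\sigma_j\sigma):(\mu,\sigma)\in B_\delta\}$. On the set where $\hat\tau$ lies in the $j$th cell, substitute $x_i=\mu_j+\sigma_jz_i$. The estimator $(\mu,\sigma)$ computed from $z_1,\dots,z_n$ lies in $B_\delta$, and the residuals are $y_i=(z_i-\mu)/\sigma$. The transformed density $\prod_i\sigma_jf(\mu_j+\sigma_jz_i)$ is a value of the likelihood function of $z$, so it is at most $\prod_i\sigma^{-1}f(y_i)$. The likelihood equations give $\sum_iu(y_i)=0$. Hence
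\[
e^{\sum_ig(y_i)}\prod_i\sigma_jf(\mu_j+\sigma_jz_i)\le\prod_i\sigma^{-1}q(y_i)\le\prod_iq^\delta(z_i).
\]
Integrating and summing over the cells, we obtain
\[
\EE\big(e^{nQ_n[g]};E_n\big)\le L\Big(\int q^\delta dx\Big)^n.
\]
Apply Markov's inequality, and let $n\to\infty$, $\delta\to0$ and $M\to\infty$ in turn. For every $Q$ and $\eta>0$ this gives
\begin{equation}\label{local}
\limsup_{n\to\infty}\frac1n\log\PP(Q_n[g]>Q[g]-\eta)\le\eta-\Big(Q[g]-\log\int q\,dx\Big).
\end{equation}

All $Q_n$ lie in the closed set $\{Q[\chi]\le1\}$, and $u$ is integrable with respect to every member of this set. For such $Q$, apply the Donsker--Varadhan formula \cite[Lemma 6.2.13]{DZ} with reference measure $e^uF/F[e^u]$. It gives
\[
\sup_g\Big(Q[g]-\log\int q\,dx\Big)=K(Q|F)-sQ[\psi]+t(1-Q[\chi]).
\]
The supremum of the right side over $s\in\R$ and $t<\gamma$ is $J(Q)$. So $J$ is lower semicontinuous, and it is good because $J\ge K(\cdot|F)$. The bounds \eqref{local} give the upper bound on compact sets, and \eqref{tight} extends it to closed sets.

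\emph{Lower bound.} Suppose first that $Q$ has compact support, $K(Q|F)<\infty$ and $Q[S]=0$. Then $Q^*=Q$, so $Q_n\to Q$ almost surely for samples from $Q$, by Lemma \ref{cont}. The usual change of measure gives $\liminf n^{-1}\log\PP(Q_n\in O)\ge-K(Q|F)$ for every neighbourhood $O$ of $Q$. It remains to approximate any $Q$ with $J(Q)<\infty$ weakly by distributions of this kind whose divergences have upper limit at most $J(Q)$.

Let $Q^k$ be $Q$ conditioned on $[-k,k]$. Then $K(Q^k|F)\to K(Q|F)$ and $Q^k[S]\to(0,-d)$, where $d=1-Q[\chi]$. If $d=0$, apply Lemma \ref{correct} with $s=0$.

If $d>0$, we are in case (L). Choose $x_k$ with $1\le|x_k|\to\infty$ and $W(x_k)/\chi(x_k)\to\gamma$. Consider the interval that starts at $x_k$, points away from the origin, and on which $V$ increases by $1$. Let $l_k$ be its length, $\Gamma_k$ the uniform law on it, and $m_k=\Gamma_k[\chi]$. Then $|\Gamma_k[\psi]|=1/l_k$ and $m_k\ge\max(\chi(x_k),|x_k|/l_k)$. Therefore
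\begin{equation}\label{outlier}
\frac{\Gamma_k[\psi]}{m_k}\to0,\qquad\frac{K(\Gamma_k|F)}{m_k}\le\frac{\log m_k+V(x_k)+1}{m_k}\le\gamma+o(1).
\end{equation}
The mixtures $(1-d/m_k)Q^k+(d/m_k)\Gamma_k$ converge weakly to $Q$, and their $S$-moments tend to $0$. By convexity their divergences are at most $K(Q|F)+\gamma d+o(1)$. Lemma \ref{correct} with $s=0$ completes the approximation.
\end{proof}

The proof also shows that
\begin{equation}\label{cramer}
\gamma=\sup\{t:F[e^{t\chi}]<\infty\}.
\end{equation}
Indeed, the moment is finite for $t<\gamma$ by the bound on $q$. If it is finite in case (L), then $tm_k\le K(\Gamma_k|F)+C$ by the entropy inequality, and \eqref{outlier} gives $t\le\gamma$. So $\gamma>0$ is exactly Cram\'er's condition for the scale score.

\begin{theorem}\label{ld}
For each of the five statistics and every $a>0$,
\[
\lim_{n\to\infty}\frac1n\log\PP(T_n\ge a)=-I_T(a),\qquad I_T(a)=\inf\{J(Q):\rho_T(Q-F)\ge a\}.
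\]
The function $I_T:(0,\infty)\to(0,\infty]$ is continuous, and
\begin{equation}\label{small}
I_T(a)=\frac{a^2}{2\bar\kappa_T}(1+o(1)),\qquad a\to0.
\end{equation}
\end{theorem}
\begin{proof}
The level sets of $J$ are compact and consist of continuous distributions. On each of them $Q[W]$ is bounded, by the entropy inequality and (F1). So $\rho_T(\cdot-F)$ is continuous on them by Lemma \ref{cont}. It follows that $I_T$ is positive and left-continuous, and that the infimum is attained when it is finite.

By the same lemma, a continuous $Q$ in the closure of the set $\{Q[W]\le M',\ \rho_T(Q-F)\ge a\}$ satisfies $\rho_T(Q-F)\ge a$. Together with Theorem \ref{ldp} and \eqref{tight}, this gives the upper bound $-I_T(a)$.

By P\'olya's theorem and Fatou's lemma, $\rho_T(\cdot-F)$ is lower semicontinuous at every continuous $Q$. This gives the lower bound $-\inf\{J(Q):\rho_T(Q-F)>a\}=-I_T(a+)$.

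\emph{Right-continuity.} Let $J(Q)<\infty$ and $\rho_T(Q-F)=a$. We must increase $\rho_T$ strictly while increasing $J$ arbitrarily little.

For $T=\omega,A,U$, choose a nonzero $k\in L^\infty(Q)$ with $Q[k]=0$ and $Q[kS]=0$. Then $J((1\pm\varepsilon k)Q)\to J(Q)$ as $\varepsilon\to0$. By the parallelogram law, one of the two signs strictly increases $\rho_T$.

For $T=D,G$, put $\Delta=Q-F$. Let $\beta=0$ for $D$ and $\beta=F[\Delta]=\frac12-\int F\,dQ$ for $G$. Suppose that $\sup|\Delta-\beta|$ is attained at a point $t$. By reflection we may assume $\Delta(t)-\beta=a$. Let $Q'$ be the image of $Q$ under the map that contracts $[t-\delta,t]$ affinely onto $[t-\delta,t-\delta/2]$ and fixes all other points. Then
\[
(Q'-F)(t-\delta/2)=\Delta(t)+f(t)\delta/2+o(\delta).
\]
Both $\beta$ and the $S$-moments change by $O(\delta Q([t-\delta,t]))=o(\delta)$, and $K(Q'|F)\to K(Q|F)$. Lemma \ref{correct} with $s=Q[S]$ has $\varepsilon=o(\delta)$. It therefore gives $Q''$ with $\rho_T(Q''-F)>a$ and $J(Q'')\le J(Q)+o(1)$.

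If the supremum is not attained, then $T=G$, $|\beta|=a$, and $\Delta$ has a constant strict sign. In case (L) this contradicts $Q[\psi]=F[\psi]$, because $\psi$ is strictly increasing. In case (S), $F$ is not a linear combination of $1,\psi,\chi$ on any set of positive Lebesgue measure. This is because all four functions are analytic and only $F$ has different limits at $\pm\infty$. Let $k$ be the residual of $F$ after projection onto $1,\psi,\chi$ in $L^2(Q)$. It is bounded and $\int kF\,dQ>0$. One of the measures $(1\pm\varepsilon k)Q$ then has $|\beta|>a$, and hence $\rho_G>a$.

\emph{Upper estimate in \eqref{small}.} Take a bounded $h$ that nearly attains $\bar\kappa_T$ in \eqref{kappa}. If $\gamma=0$, change its sign if necessary so that $F[h\chi]\le0$. For $\varepsilon=a/\rho_T(\cI h)$, the distribution $Q=(1+\varepsilon h)F$ has $\rho_T(Q-F)=a$ and $J(Q)=K(Q|F)\sim\varepsilon^2/2$.

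\emph{Lower estimate in \eqref{small}.} Let $J(Q)<\infty$, $\rho_T(Q-F)\ge a$ and $g\in\cE_T$. Fix $\eta>0$ and put
\[
\begin{array}{lll}
v=g-\Pi g,&k=\kappa_T,&\text{if }\gamma>0,\\[2pt]
v=g-\Pi^\circ g-\eta(\chi-1),\quad&k=(\sqrt{\kappa_T^\circ}+\eta\|\chi-1\|)^2,\quad&\text{if }\gamma=0.
\end{array}
\]
In both cases $F[v]=0$, $\|v\|^2\le k$ and $Q[v]\ge Q[g]-CJ(Q)$. For the last inequality, use $0\le1-Q[\chi]\le J(Q)/\gamma$ in the first case and $Q[\chi]\le1$ in the second.

Uniformly in $g$ we have $|v|\le CW^C$ and $v\le CW$. When $\gamma=0$, the one-sided bound holds because $|\psi|=o(\chi)$ at infinity. The inequality $e^y\le1+y+y^2e^{\max(y,0)}/2$ now gives $\log F[e^{\lambda v}]\le\lambda^2(k+o(1))/2$ as $\lambda\downarrow0$, uniformly in $g$. By the entropy inequality $\lambda Q[v]\le K(Q|F)+\log F[e^{\lambda v}]$ and \eqref{dual},
\[
\lambda\,(a-CJ(Q))\le J(Q)+\lambda^2(k+o(1))/2.
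\]
The choice $\lambda=a/k$ yields $J(Q)\ge a^2(1-o(1))/(2k)$. Finally let $\eta\to0$.
\end{proof}

\subsection{Close alternatives and moderate deviations}

Suprema of empirical processes below can be taken over countable subclasses.

\begin{lemma}\label{emp}
Let $\mathcal H$ be a class of growth $r$.

(a) For samples from $P$ with $\|dP/dF\|\le2$, the expectation of $\sup_{\mathcal H}|(F_n-P)[g]|$ is at most $Cn^{-1/2}$, uniformly in $P$.

(b) Suppose $r=1$ and the $F$-variances of the members of $\mathcal H$ are at most $v$. Then, as $a\to0$ and $na^2\to\infty$,
\[
\limsup\frac1{na^2}\log\PP\Big(\sup_{\mathcal H}|(F_n-F)[g]|\ge a\Big)\le-\frac1{2v}.
\]
\end{lemma}
\begin{proof}
(a) Integration by parts bounds the supremum by
\[
C\sum_{j\ge0}2^{jr}\sup_{x:W(x)\ge2^j}|F_n(x)-P(x)|.
\]
Condition on the number of observations in each tail and use the Dvoretzky--Kiefer--Wolfowitz inequality. This shows that the $j$th supremum has expectation at most $C(P\{W\ge2^j\}/n)^{1/2}$. By the Cauchy--Schwarz inequality and (F1), $P\{W\ge2^j\}\le Ce^{-c2^j}$.

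(b) Write $g=g^{(1)}+g^{(2)}$, where $g^{(1)}(x)=g(\max(-M,\min(x,M)))$. Let $Z^{(i)}=n\sup_{\mathcal H}|(F_n-F)[g^{(i)}]|$. By (a), $\EE Z^{(i)}=O(\sqrt n)=o(na)$.

The centred functions $g^{(1)}$ are bounded by some $b_M$, and have variances at most $v_M$, where $v_M\to v$ as $M\to\infty$. Bousquet's inequality \cite{Bousquet} states that
\[
\PP(Z^{(1)}\ge\EE Z^{(1)}+t)\le\exp\Big(-\frac{t^2}{2nv_M+4b_M\EE Z^{(1)}+2b_Mt/3}\Big).
\]

Next, $|g^{(2)}|\le CW\,\mathrm I\{|x|>M\}$. By (F1), the envelope $\xi$ of the centred functions $g^{(2)}$ satisfies $F[\xi^m]\le m!\,s_M^2b^{m-2}/2$ for all $m\ge2$, where $b$ is fixed and $s_M\to0$. Under this condition Yurinskii's inequality \cite{Yurinskii} states that, with an absolute constant $c$,
\[
\PP(Z^{(2)}\ge\EE Z^{(2)}+t)\le\exp\Big(-\frac{ct^2}{ns_M^2+bt}\Big).
\]
Use the thresholds $(1-\eta)na$ for $Z^{(1)}$ and $\eta na$ for $Z^{(2)}$. After taking the upper limit, let $M\to\infty$ and then $\eta\to0$.
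\end{proof}

Fix a small compact neighbourhood $B$ of $\tau_0$. For $\tau\in B$, the $\tau$-gradient of $\sigma f(\mu+\sigma y)$ is dominated by $CW(y)^Cf(y/2)$, which remains integrable after multiplication by any power of $W$. Since $F[g_\tau]=\int g(y)\sigma f(\mu+\sigma y)dy$, we have
\begin{equation}\label{taylor}
F[g_\tau]=F[g]-F[g\,\langle\tau-\tau_0,S\rangle]+o(|\tau-\tau_0|),
\end{equation}
uniformly over $|g|\le CW^r$. Uniformly over the same $g$, as $\tau\to\tau_0$,
\begin{equation}\label{shift}
\|g_\tau\|^2-\|g\|^2\to0,\qquad F[hg_\tau]-F[hg]\to0\quad\text{for each }h\in L^2(F).
\end{equation}
The first relation is \eqref{taylor} for $g^2$. The second follows by a change of variables when $h$ is continuous with compact support, and then by approximation and (F2).

Let $\mathcal F=\{g_\tau:g\in\cE_T\cup\{\psi,\chi\},\ \tau\in B\}$ and $Z(P)=\sup_{\mathcal F}|(P-F)[g]|$. By (F2), $\mathcal F$ has finite growth, and it has growth $1$ if $\gamma>0$. Let $\Sigma=F[SS^\top]$ be the Fisher information matrix, which is positive definite.

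\begin{lemma}\label{lin}
As $\varepsilon\to0$, uniformly over admissible $P$ with $Z(P)\le\varepsilon$, we have $\tau(P)-\tau_0=O(\varepsilon)$ and
\begin{equation}\label{expansion}
\rho_T(P^*-F)=\sup_{g\in\cE_T}(P-F)\big[(g^\star)_{\tau(P)}\big]+o(\varepsilon).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{taylor}, for each fixed $M$ and uniformly in $|\tau-\tau_0|\le M\varepsilon$,
\begin{equation}\label{grad}
\nabla\ell_P(\tau)=\Sigma(\tau-\tau_0)-(P-F)[S_\tau]+o(\varepsilon).
\end{equation}
For large $M$ the gradient points outward on the boundary of this disc. So the disc contains a critical point, which is $\tau(P)$.

Put $\tau=\tau(P)$. Since $P^*[S]=0$,
\[
P^*[g]=P^*[g^\star]=(P-F)[(g^\star)_\tau]+F[(g^\star)_\tau].
\]
The last term is $o(\varepsilon)$ by \eqref{taylor}, because $g^\star\perp1,\psi,\chi$. Now use \eqref{dual}.
\end{proof}

By a \emph{family of close alternatives} we mean distributions $P_\theta\ll F$, $\theta>0$, such that
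\begin{equation}\label{close}
\theta^{-1}\Big(\frac{dP_\theta}{dF}-1\Big)\to h\quad\text{in }L^2(F)\text{ as }\theta\to0,\qquad h^\star=h-\Pi h\ne0.
\end{equation}
For small $\theta$ they are admissible, by (F2). The Lehmann, Ley--Paindaveine and contamination alternatives tabulated in \cite{MNO} satisfy \eqref{close}.

\begin{corollary}\label{lln}
Under \eqref{close}, $b_T(P_\theta)/\theta\to\rho_T(\cI h^\star)>0$. If $\theta\to0$ and $n\theta^2\to\infty$, then $T_n/\theta\to\rho_T(\cI h^\star)$ in $P_\theta$-probability.
\end{corollary}
\begin{proof}
The class $\mathcal F$ is bounded in $L^2(F)$, so $Z(P_\theta)=O(\theta)$. By \eqref{shift}, uniformly in $g\in\cE_T$ and as $\tau\to\tau_0$,
\[
(P_\theta-F)[(g^\star)_\tau]=\theta F[hg^\star]+o(\theta)=\theta F[h^\star g]+o(\theta).
\]
The first claim follows from \eqref{expansion} and \eqref{dual}. By Lemma \ref{emp}(a), $\sup_{\mathcal F}|(F_n-P_\theta)[g]|=o_P(\theta)$, so the same argument applies to $F_n$.
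\end{proof}

\begin{theorem}\label{md}
Let $\gamma>0$. If $a\to0$ and $na^2\to\infty$ in any manner, then
\[
\log\PP(T_n\ge a)=-\frac{na^2}{2\kappa_T}(1+o(1)).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{emp}(b), $\PP(Z(F_n)>Ma)\le e^{-cM^2na^2}$ eventually, with $c$ independent of $M$. On the complementary event Lemma \ref{lin} gives, for each fixed small $\delta$,
\[
T_n\le\sup\{(F_n-F)[(g^\star)_\tau]:g\in\cE_T,\ |\tau-\tau_0|\le\delta\}+o(a).
\]
The class on the right has growth $1$. By \eqref{shift}, its variances exceed $\kappa_T$ by at most a quantity that tends to zero with $\delta$. Lemma \ref{emp}(b) gives the upper bound once $\delta\to0$ and $M\to\infty$.

For the lower bound, take a bounded $h\perp1,\psi,\chi$ with $\|h\|=1$ that nearly attains $\kappa_T$. Put $P_\theta=(1+\theta h)F$ with $\theta=(1+\eta)a/\rho_T(\cI h)$. By Corollary \ref{lln}, $T_n\ge a$ with $P_\theta$-probability tending to one. By Chebyshev's inequality, the log-likelihood ratio of the sample is at most $(1+\eta)n\theta^2/2$ with $P_\theta$-probability tending to one. Hence $\PP(T_n\ge a)\ge\frac12e^{-(1+\eta)n\theta^2/2}$ eventually. Now let $\eta\to0$ and $\rho_T^2(\cI h)\to\kappa_T$.
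\end{proof}

\section{Exact Bahadur efficiency}

The exact slope $c_T(P)$ is the almost sure limit of $-2n^{-1}\log L_n$ for samples from $P$, where $L_n$ is the $p$-value of $T_n$. The approximate slope used in \cite{MNO,MMO} is, in our notation,
\[
c_T^*(P)=b_T^2(P)/\kappa_T.
\]
We also write $N_T(\alpha,\beta,\theta)$ for the least $N$ such that, for all $n\ge N$, the test rejecting when $T_n$ exceeds its upper $\alpha$-quantile under $H_0$ has power at least $\beta$ at $P_\theta$.

\subsection{Local Bahadur slope of the likelihood ratio test}

Let $K(\theta)$ be the infimum of the divergences of $P_\theta$ from the members of the null family. No exact slope exceeds $2K(\theta)$, and under regularity conditions the likelihood ratio test attains this value \cite{B67,B71}. The expansion
\begin{equation}\label{kl}
2K(\theta)=\|h^\star\|^2\theta^2+o(\theta^2)
\end{equation}
is known from \cite[Theorem 3.1]{MNO} and \cite[Theorem 3.1]{MMO}. We check it under our assumption \eqref{close}. We have
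\[
K(\theta)=K(P_\theta|F)-\big(\ell_{P_\theta}(\tau_0)-\min\ell_{P_\theta}\big).
\]
The function $(1+y)\log(1+y)-y$ lies between $0$ and $y^2$, and is equivalent to $y^2/2$ at zero. So $K(P_\theta|F)\sim\theta^2\|h\|^2/2$ by uniform integrability. In \eqref{grad} we have $(P_\theta-F)[S_\tau]=\theta F[hS]+o(\theta)$. Integrating \eqref{grad} shows that the bracket equals $\theta^2\|\Pi h\|^2/2+o(\theta^2)$, and \eqref{kl} follows.

\subsection{Bahadur slopes of the EDF based tests}

\begin{theorem}\label{main}
Let $F$ satisfy (L) or (S), and let $T$ be any of the five statistics.
\begin{itemize}
\item[(i)] At every continuous admissible $P$ outside the null family, the exact slope exists in $(0,\infty]$ and equals
\[
c_T(P)=2\inf\{J(Q):\rho_T(Q-F)\ge\rho_T(P^*-F)\}.
\]
\item[(ii)] For close alternatives \eqref{close},
\[
c_T(P_\theta)=\frac{\rho_T^2(\cI h^\star)}{\bar\kappa_T}\,\theta^2+o(\theta^2).
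\]
Thus $c_T(P_\theta)/c_T^*(P_\theta)$ tends to $1$ if $F[e^{t\chi}]<\infty$ for some $t>0$, and to $\kappa_T/\kappa_T^\circ$ otherwise.
\item[(iii)] If $F[e^{t\chi}]<\infty$ for some $t>0$, then for every fixed $\beta\in(0,1)$,
\[
N_T(\alpha,\beta,\theta)\sim\frac{2\kappa_T\log(1/\alpha)}{\rho_T^2(\cI h^\star)\,\theta^2}\qquad\text{as }(\alpha,\theta)\to(0,0),
\]
with no restriction on the relative rates of $\alpha$ and $\theta$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Since $P^*\ne F$, we have $b=b_T(P)>0$. By Lemma \ref{cont}, $T_n\to b$ almost surely. For $0<\eta<b$, the $p$-value therefore eventually lies between $\PP(T_n\ge b+\eta)$ and $\PP(T_n\ge b-\eta)$. Theorem \ref{ld}, including the continuity of $I_T$, gives $c_T(P)=2I_T(b)$.

(ii) Combine (i) with \eqref{small}, Corollary \ref{lln} and \eqref{cramer}.

(iii) Take any sequence $(\alpha,\theta)\to(0,0)$. Denote the claimed equivalent by $n^*$, and let $n\ge n^*/2$ be an arbitrary accompanying sequence of sample sizes. Then $n\theta^2\to\infty$ and $n^{-1}\log(1/\alpha)\to0$. Apply Theorem \ref{md} with $a=(1\pm\eta)(2\kappa_Tn^{-1}\log(1/\alpha))^{1/2}$. It shows that the critical value is equivalent to
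\[
\big(2\kappa_Tn^{-1}\log(1/\alpha)\big)^{1/2}=\theta\,\rho_T(\cI h^\star)\,(n^*/n)^{1/2}.
\]
By Corollary \ref{lln}, $T_n/\theta\to\rho_T(\cI h^\star)$ in probability. So the power tends to $1$ along every sequence with $n\ge(1+\eta)n^*$. It tends to $0$ for $n=\lfloor(1-\eta)n^*\rfloor$ when $0<\eta<1/2$. This proves $N_T/n^*\to1$.
\end{proof}

Let $(\mu(\theta),\sigma(\theta))=\tau(P_\theta)$. By \eqref{grad}, $\Pi h=\mu'(0)\psi+\sigma'(0)(\chi-1)$. Since $\cI\psi=-f$ and $\cI(\chi-1)(x)=-xf(x)$,
\[
\cI h^\star(x)=\frac{\partial}{\partial\theta}P_\theta(x)\Big|_{\theta=0}+f(x)\big(\mu'(0)+x\sigma'(0)\big).
\]
For normal $F$ this is the function that appears in \cite[Theorem 3.2]{MNO}. The local approximate slopes derived there are therefore exact, and they also have the sample size interpretation (iii).

\subsection{Calculation of efficiencies}

By Theorem \ref{main}, \eqref{kl} and \eqref{kappa}, the exact local efficiency is
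\begin{equation}\label{eff}
\mathrm{eff}_T=\lim_{\theta\to0}\frac{c_T(P_\theta)}{2K(\theta)}=\frac{\rho_T^2(\cI h^\star)}{\bar\kappa_T\|h^\star\|^2}\le\frac{\kappa_T}{\bar\kappa_T},
\end{equation}
and the right side is its supremum over all close alternatives. For the normal, logistic and Student families, $\mathrm{eff}_T$ equals the approximate local efficiency.

The Weibull hypothesis behaves differently. After taking logarithms it becomes the location-scale hypothesis with $F(x)=1-\exp(-e^x)$. This law satisfies (L) with $\gamma=0$.

\begin{theorem}\label{weibull}
For the Weibull hypothesis, $\kappa_T<\kappa_T^\circ$ for all five statistics. Hence, against every family \eqref{close}, the exact local efficiency equals the approximate one multiplied by the constant $\kappa_T/\kappa_T^\circ<1$. In particular, no such family is locally optimal for any of the tests.
\end{theorem}
\begin{proof}
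Under $F$, the variable $z=e^x$ is standard exponential, and
\[
f=ze^{-z},\qquad\psi=z-1,\qquad\chi=(z-1)\log z.
\]
Let $m=0.4227\ldots$ be one minus Euler's constant, and put $\tilde\chi=\chi-1-m\psi$. Standard gamma integrals give
\begin{gather*}
\|\psi\|=1,\qquad\tilde\chi\perp\psi,\qquad\|\tilde\chi\|^2=\pi^2/6,\\
F[f]=\tfrac14,\qquad F[(x-m)f]=-\tfrac14\log2.
\end{gather*}
Also $F[e_x\psi]=-f(x)$ and $F[e_x\tilde\chi]=-(x-m)f(x)$.

\emph{The statistic $D$.} We have
\begin{equation}\label{kD}
\kappa_D^\circ=\max_x\big(F(1-F)-f^2\big),\qquad\kappa_D=\max_x\Big(F(1-F)-f^2-\frac6{\pi^2}(x-m)^2f^2\Big).
\end{equation}
Equality would force $x=m$ to maximize the first expression. But that expression is less than $0.07$ at $x=m$ and greater than $0.14$ at $x=-\log2$.

\emph{The statistic $G$.} Every member of $\cE_G$ has squared norm $1/12$, and $f$ takes the value $1/4$. Hence $\kappa_G^\circ=1/12$, and
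\begin{equation}\label{kG}
\kappa_G=\frac1{12}-\inf_x\Big\{\Big(f-\frac14\Big)^2+\frac6{\pi^2}\Big((x-m)f+\frac{\log2}4\Big)^2\Big\}.
\end{equation}
The expression in braces has positive limits at $\pm\infty$. It could vanish only at $x=m-\log2$, where $f>0.35$. So the infimum is positive.

For the integral statistics we regard $h$ as a function of $u=F(x)\in(0,1)$. The suprema in \eqref{kappa} are then attained, being largest eigenvalues of compact operators.

\emph{The statistic $U$.} By Wirtinger's inequality, $\rho_U^2(\cI h)\le\|h\|^2/(4\pi^2)$, with equality exactly on the span of $\cos2\pi u$ and $\sin2\pi u$. This plane contains a nonzero function orthogonal to $\psi$, so $\kappa_U^\circ=1/(4\pi^2)$. A nonzero member of the plane changes sign at most twice. Since $\chi$ is strictly convex in $z$, some linear combination of $1,\psi,\chi$ has the same sign pattern. So no such member is orthogonal to all three functions, and $\kappa_U<1/(4\pi^2)$.

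\emph{The statistics $A$ and $\omega$.} Let $p_1=\sqrt3(2u-1)$, $p_2=\sqrt5(6u^2-6u+1),\dots$ be the orthonormal Legendre polynomials. If $h=\sum_{k\ge1}c_kp_k=\sum_{k\ge1}d_k\sqrt2\cos k\pi u$, then (see \cite{AD})
\[
\rho_A^2(\cI h)=\sum_k\frac{c_k^2}{k(k+1)},\qquad\rho_\omega^2(\cI h)=\sum_k\frac{d_k^2}{\pi^2k^2}.
\]
We have $F[p_1\psi]=\sqrt3/2$ and $F[p_2\psi]=\sqrt5/6$. So the unit vector $h_0=(\sqrt5p_1-3\sqrt3p_2)/\sqrt{32}$ is orthogonal to $1$ and $\psi$. Direct integration gives
\[
\kappa_A^\circ\ge\rho_A^2(\cI h_0)=\frac7{32},\qquad\kappa_\omega^\circ\ge\rho_\omega^2(\cI h_0)=\frac1{28}.
\]
Integration by parts gives $F[p_1\tilde\chi]=-\frac{\sqrt3}2\log2$. Hence every unit vector $h\perp1,\psi,\chi$ satisfies
\[
c_1^2\le\|p_1-\Pi p_1\|^2=\frac14-\frac{9\log^22}{2\pi^2}<0.031.
\]
The squared inner product of $p_1$ and $\sqrt2\cos\pi u$ is $96/\pi^4$. Thus $|d_1|\le|c_1|+(1-96/\pi^4)^{1/2}<0.3$. It follows that
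\[
\kappa_A<\frac16+\frac{0.031}3=0.177<\frac7{32},\qquad\kappa_\omega<\frac{1+3\cdot0.3^2}{4\pi^2}<0.0322<\frac1{28}.
\]
The remaining assertions follow from Theorem \ref{main}(ii) and \eqref{eff}.
\end{proof}

The constants are collected in Table \ref{tab}. The decimal entries for $D$ and $G$ come from numerical optimization in \eqref{kD} and \eqref{kG}; the others were proved above. The exact local efficiency of the Kolmogorov--Smirnov test of the Weibull hypothesis is about $57\%$ of the approximate one, whatever the family of close alternatives.

\begin{table}[ht]
\centering
\caption{The Weibull hypothesis. The last row is the ratio of exact to approximate local efficiency, and also the supremum of the exact local efficiency.}
\label{tab}
\medskip
\begin{tabular}{c|ccccc}
&$D_n$&$\omega_n^2$&$A_n^2$&$G_n$&$U_n^2$\\\hline
$\kappa_T^\circ$&0.149&$\ge1/28$&$\ge7/32$&$1/12$&$1/(4\pi^2)$\\
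$\kappa_T$&0.085&$<0.0322$&$<0.177$&0.070&$<1/(4\pi^2)$\\
$\kappa_T/\kappa_T^\circ$&0.57&$<0.91$&$<0.81$&0.84&$<1$
\end{tabular}
\end{table}

The source of the loss is visible in \eqref{outlier}. When $\gamma=0$, a vanishing fraction of large observations can balance the scale equation at no cost on the exponential scale. The estimated scale then need not fit the bulk of the sample, and large values of the statistics are more probable than the Gaussian limit suggests. The condition $\gamma>0$ cannot be dropped from Theorem \ref{md} either. By a diagonal argument its conclusion implies $I_T(a)\sim a^2/(2\kappa_T)$, which is false for the Weibull family.

\end{document}
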